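# One weak leader prevents blow-up in the diffusion-aggregation system with Coulomb interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the parabolic-elliptic Keller–Segel system in $\mathbb R^d$, $d\ge2$, controlled by a source in the chemical equation. The initial density is integrable, continuous and vanishes at infinity, and it may be arbitrarily large. We prove that one moving source of *attractant*, of arbitrarily small mass and sufficiently small fixed radius, keeps the solution global and uniformly bounded. The source can be switched off, its path depends on the datum, and its speed and position are unconstrained. If only global existence is required, the total amount of chemical used over all time can also be made arbitrarily small. On finite time intervals, the strategy is realized in the regularized particle system by steering an arbitrarily small fraction of the particles. In the plane, the source catches each collapsing bubble just below the critical mass and carries it away. In higher dimensions, many small traps generate an absorption term in the equation.

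## 1 Introduction

Brownian particles with Coulomb attraction lead, in the mean-field limit, to the parabolic-elliptic Keller–Segel system. In the plane, its solutions blow up in finite time exactly when the mass exceeds $8\pi$ [2, 3]. For $d\ge3$, data that are small in $L^{d/2}$ give global solutions, while concentrated data blow up [4].

Chen, Wang and Wang [1] introduced a mean-field control problem for this system. Their control $f$ enters the chemical equation $-\Delta c=\rho-f$ and is bounded in $L^1\cap W^{1,q}$, $q>d$. One of their motivations is to slow aggregation at minimal cost. They derive optimal controls from the particle problem, for data so small that no admissible control produces blow-up.

For large data, another question comes first: *how much chemical is needed to stop the collapse?* The choice $f=\rho$ cancels the attraction, but needs a source as large as the population. In the plane, a fixed point source of mass $\delta$ shifts the threshold in the virial identity by only $2\delta$. This suggests that the required amount grows with the excess mass. We show that its infimum is zero, even if only attractant is available.

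The closest earlier work concerns fixed sources. Tello and Winkler [5] proved, for radial solutions, that an attracting point source lowers the critical mass to $8\pi-2\delta$; see also Black [6]. Blow-up can be suppressed by strong flows [7, 8, 9]. Hu, Kiselev and Yao [10] showed that arbitrarily weak buoyancy suffices in a planar channel, where the flow is generated by the whole population. Local controllability of chemotaxis systems is proved in [11, 12, 13]. Tao and Yang [14] obtain global boundary controllability for a consumption model, without smallness of the controls. Mean-field control by leaders was developed in [15], and the use of one fast agent to imitate a distributed action appears in [16]. We know of no earlier result in which a chemical source of small mass prevents blow-up for all data.

Throughout, $\Phi$ is the fundamental solution of $-\Delta$, so $\nabla\Phi(x)=-x/(\omega|x|^d)$ with $\omega=|\mathbb S^{d-1}|$. We fix a smooth radial probability density $j$ supported in $B_1$ and put $j_r=r^{-d}j(\cdot/r)$. The chemotactic sensitivity is absorbed into the mass $M=\int\rho_0>0$.

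### 1.1 Setting of the particle control problem

We add $n=\lfloor\delta N/M\rfloor$ steered particles to $N$ free ones. The steered particles attract like all the others and move in a rigid formation $y(t)+Z_a$. With $F_\varepsilon=\nabla\Phi*j_\varepsilon$, the free particles solve
$$
dX_i=\frac MN\Big(\sum_{k=1}^NF_\varepsilon(X_i-X_k)+\sum_{a=1}^nF_\varepsilon(X_i-y(t)-Z_a)\Big)dt+\sqrt2\,dW_i. \tag{1.1}
$$
The $X_i(0)$ have density $\rho_0/M$ and the $Z_a$ have density $j_r$. These variables and the Brownian motions are independent. The control is the deterministic path $y$. We write $\mu_N=\frac1N\sum_i\delta_{X_i}$.

### 1.2 Setting of the PDE control problem and the main result

With $g=-f$, the equation of [1] is
$$
\partial_t\rho=\Delta\rho-\nabla\cdot(\rho b),\qquad b=\nabla\Phi*(\rho+g),\qquad\rho(0)=\rho_0. \tag{1.2}
$$
A *control* is a function $g\ge0$ which, on bounded time intervals, is piecewise smooth in $t$, smooth in $x$ and compactly supported. A *leader of strength $\delta$ and radius $r$* is a control
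$$
g(t,x)=\delta\,\mathbf 1_I(t)\,j_r(x-y(t)),
$$
where $I$ is a locally finite union of intervals, on each of which $y$ is continuous and piecewise smooth. Solutions with $g=0$ are called *free*.

Let $\mathbb Y=L^1(\mathbb R^d)\cap C_0(\mathbb R^d)$. This space contains the data of [1]. The estimate
$$
\big\||\nabla\Phi|*|h|\big\|_\infty\le C\|h\|_1^{1/d}\|h\|_\infty^{1-1/d} \tag{1.3}
$$
and Duhamel's formula give, for $0\le\rho_0\in\mathbb Y$, a unique maximal solution in $C([0,T_{\max});\mathbb Y)$. It is nonnegative, conserves mass, is smooth in $x$ for $t>0$, and continues as long as it stays bounded. Free solutions satisfy
$$
\|\rho(t+s)\|_\infty\le\big(\|\rho(t)\|_\infty^{-1}-s\big)^{-1},\qquad0\le s<\|\rho(t)\|_\infty^{-1}. \tag{1.4}
$$

**Theorem 1.1.** *Let $d\ge2$, let $0\le\rho_0\in\mathbb Y$ have mass $M>0$, and let $\delta\in(0,1]$.*

*(i) There is $r_0>0$ such that, for every $r\in(0,r_0]$, some leader of strength $\delta$ and radius $r$ makes the solution of (1.2) global, with*
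$$\sup_{t\ge0}\|\rho(t)\|_\infty<\infty.$$
*For $d\ge3$, the leader can be chosen so that it is off after time $C_dM^{d/(d-2)}/\delta$ and $\|\rho(t)\|_\infty\to0$ as $t\to\infty$.*

*(ii) There is a control $g\ge0$ for which the solution is global and*
$$\sup_{t\ge0}\|g(t)\|_1\le\delta,\qquad\int_0^\infty\|g(t)\|_1\,dt\le\delta.$$

*(iii) For every $T>0$ there are $r,\beta_*>0$ and a smooth path $y$ with the following property. The solution $\rho$ for $g=\delta j_r(\cdot-y)$ is bounded on $[0,T]$. For $\varepsilon=N^{-\beta}$ with $0<\beta<\beta_*$, and each $t\in[0,T]$,*
$$\|Mj_\varepsilon*\mu_N(t)-\rho(t)\|_2\to0\quad\text{in probability as }N\to\infty.$$

**Remark 1.2.** The bound in (i) depends on $\rho_0$, $\delta$ and $r$. We do not estimate $r_0$ or the speed of the leader, and (ii) asserts no time-uniform bound. If $d=2$ and $M>8\pi$, the control cannot be switched off permanently, by Lemma 2.2(a).

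**Remark 1.3.** In (ii), $L^1$ cannot be replaced by $L^1\cap L^q$ with $q>d$. Indeed, let $V=\int|x|^2\rho$. The virial identity and Jensen's inequality give
$$V'\le2dM-\omega^{-1}M^2(2V/M)^{1-d/2}+C\sqrt{MV}\,\|g\|_{L^1\cap L^q}.$$
Choose a datum for which the first two terms have negative sum at $V=4V(0)$. If $\int_0^\infty\|g\|_{L^1\cap L^q}dt$ is small, then $V$ stays below $4V(0)$ and would reach zero in finite time.

### 1.3 Discussion and arrangement of the paper

The proof has three components.

1. **The plane (Section 2).** The mass of $g$ is scale invariant, so a weak source alone cannot trap anything. It can, however, bind a bubble of mass just below $8\pi$. We catch such a bubble and show by an energy estimate that it follows the leader. Each extraction lowers a bounded two-point functional by a fixed amount. The blow-up analysis in Section 2.1 adapts known ideas on quantization and type II blow-up [17, 18] and the doubling argument of [19]. The entropy $(1+\rho)\log(1+\rho)$ is taken from [20].

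2. **Higher dimensions (Section 3).** Here a weak source can be a deep trap. Many traps, emptied repeatedly far away, produce an absorption term, in the spirit of [21]. For the limit equation, the mass absorbed controls the growth of an $L^p$ norm. One fast leader then imitates all the traps.

3. **Particles (Section 4).** Once a bounded solution is available, we use the coupling method of [22], as in [1].

Section 5 proves Theorem 1.1. Auxiliary lemmas are collected in the Appendix. We write $\rho(t,B)=\int_B\rho(t,x)\,dx$.

## 2 Extraction of bubbles in the plane

In this section $d=2$. Unless indicated otherwise, constants $C$ depend only on $M$ and $j$. The scaling $\rho\mapsto\lambda^2\rho(t_0+\lambda^2t,x_0+\lambda x)$, applied also to $g$, preserves (1.2) and both masses. For $\lambda=\rho(t_0,x_0)^{-1/2}$ we call it the *zoom at* $(t_0,x_0)$.

A time $t_0$ is *$\Lambda$-slow* for a free solution if, with $K=\|\rho(t_0)\|_\infty$, the solution is defined and bounded by $2K$ for $|t-t_0|\le\Lambda/K$. Set
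$$\psi(x)=(1+|x|^2)^{-1/4},\qquad P(\rho)=\iint\psi(x-x')\rho(x)\rho(x')\,dx\,dx'\in[0,M^2].$$

**Proposition 2.1.** *There are $\Lambda,K_*,C_*\ge1$, depending only on $M$ and $\delta$, such that for each $\bar K\ge K_*$ there is $r_0>0$ with the following property. Let $t_0$ be a $\Lambda$-slow time of a free solution of mass $M$, with $K=\|\rho(t_0)\|_\infty\in[K_*,\bar K]$, and let $0<r\le r_0$. Then there are $t'\in(t_0,t_0+2\Lambda/K]$ and a leader of strength $\delta$ and radius $r$ such that the solution starting from $\rho(t_0)$ satisfies*
$$\rho\le C_*r^{-2}\ \text{ on }[t_0,t'],\qquad\|\rho(t')\|_\infty\le C_*K,\qquad P(\rho(t'))\le P(\rho(t_0))-1/\Lambda.$$

### 2.1 Local masses and blow-up limits

For $\phi\in C_b^2$, symmetrization gives
$$
\frac d{dt}\int\phi\rho=\int\rho\Delta\phi-\frac1{4\pi}\iint\frac{(\nabla\phi(x)-\nabla\phi(x'))\cdot(x-x')}{|x-x'|^2}\rho(x)\rho(x')+\int\rho\nabla\phi\cdot\nabla\Phi*g. \tag{2.1}
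$$
The field of a leader points towards $y$. Its size is at most $\delta/(2\pi|x-y|)$, with equality outside $B_r(y)$. Hence, uniformly in $r$,
$$
\Big|\frac d{dt}\int\phi\rho\Big|\le C\|\nabla^2\phi\|_\infty\qquad\text{if }g(t)=0\text{ or }\nabla\phi(y(t))=0. \tag{2.2}
$$
In particular, if no leader is in $B_{2R}\setminus B_R$ between times $s$ and $t$, then
$$
\rho(s,B_R)\le\rho(t,B_{2R})+C|t-s|/R^2. \tag{2.3}
$$

Fix a radial nonincreasing $\phi_1\in C_c^\infty(B_2)$ equal to $2-|x|^2$ on $B_1$, and put $\phi_R=R^2\phi_1(\cdot/R)$. Thus $0\le\phi_R\le2R^2$. Let $4R\le R'\le\infty$. For $\phi_R$, the kernel in (2.1) is bounded, equals $-2$ on $B_R\times B_R$, and is $O(R/R')$ if one variable lies outside $B_{R'}$. Therefore, with $a=\rho(t,B_R)$,
$$
\frac d{dt}\int\phi_R\rho=\frac{a(a-8\pi)}{2\pi}+\int\rho\nabla\phi_R\cdot\nabla\Phi*g+O\Big(\rho(t,B_{R'}\setminus B_R)+\frac R{R'}\Big). \tag{2.4}
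$$

We also use the following compactness property. Let $\rho_n$ be solutions of mass $M$, with $\|g_n(t)\|_1\le1$, on intervals exhausting $\mathbb R$ or $(-\infty,0]$. Suppose that $\limsup\rho_n\le2$ and $g_n\to0$, both locally uniformly. Sources at distance greater than $R$ contribute at most $C/R$ to the drift, so the drifts are locally bounded. By interior Hölder estimates, a subsequence converges locally uniformly, and so do its drifts. The limit is a free solution $U$ with $0\le U\le2$ and constant mass at most $M$.

**Lemma 2.2.** *Let $U\not\equiv0$ be a bounded free solution on $(-\infty,0]$, with drift $b$.*

*(a) Its mass is at least $8\pi$. A free solution on $[0,\infty)$ has mass at most $8\pi$.*

*(b) If $\beta>\|b\|_\infty$, then $\int e^{\beta|x|}U(0,x)\,dx=\infty$.*

*(c) $\sup_{t<0}|t|\,\|U(t)\|_\infty=\infty$.*

*Proof.* (a) In either case let $a$ be the mass, and suppose $\kappa=a(a-8\pi)/2\pi\ne0$. As $R\to\infty$, we have $\int\phi_RU(0)=2aR^2-o(R^2)$. Take $\gamma$ small and then $R$ large. By (2.3) and (2.4) with $R'=\infty$, the derivative of $\int\phi_RU$ is within $|\kappa|/2$ of $\kappa$ for $|t|\le\gamma R^2$. At time $\operatorname{sgn}(\kappa)\gamma R^2$ the integral would exceed $2aR^2$. So the solution cannot exist at that time.

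(b) For $s>0$, the density $U(0)/a$ is the law of
$$X_0=X_{-s}+\int_{-s}^0b(t,X_t)\,dt+\sqrt2\,W_s,$$
where $W$ is a Brownian motion independent of $X_{-s}$. Put $D_s=\int_{-s}^0\|b(t)\|_\infty dt$. Since $e^{\beta|x|}\ge\cosh(\beta x_1)$, we get $\mathbb Ee^{\beta|X_0|}\ge e^{\beta^2s-\beta D_s}$. Let $s\to\infty$.

(c) Otherwise (1.3) gives $D_s\le C\sqrt s$. Among balls of a given radius, the centered one has the largest Gaussian measure. Thus
$$\mathbb P(|X_0|\le\sqrt s)\le\mathbb P(|\sqrt2\,W_1|\le C+1)<1.$$
The left side tends to $1$, a contradiction. ∎

**Lemma 2.3.** *Let $\rho$ be a solution of mass $M$ on $[s_0,s_1]$, with $\|g(t)\|_1\le1$. Let $0\le\sigma\le1$ satisfy $\sigma(s_0,\cdot)=0$ and $|\sigma(t,x)-\sigma(t',x')|\le|x-x'|+|t-t'|^{1/2}$. Suppose that, for some $\eta>0$ and all $(t,x)$,*
$$\sigma^2g\le4\|j\|_\infty,\qquad\rho(t,B_{\sigma(t,x)}(x))\le8\pi-\eta.$$
*Then $\sigma^2\rho\le C(M,\eta)$.*

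*Proof.* Suppose $\sup\sigma_n^2\rho_n\to\infty$. Zoom at a point where $\sigma_n^2\rho_n$ is at least half its supremum. At that point $\lambda_n/\sigma_n\to0$. Hence the backward time intervals become arbitrarily long, and $\sigma_n$ varies by a factor $1+o(1)$ on compact sets of the new variables. Compactness gives a bounded free solution on $(-\infty,0]$ with $U(0,0)=1$ and mass at most $8\pi-\eta$. This contradicts Lemma 2.2(a). ∎

**Lemma 2.4.** *For each $\Lambda\ge1$ there is $\Gamma=\Gamma(M,\Lambda)$ with the following property. Let $\rho$ be a maximal free solution of mass $M$ starting at time $0$, with $K=\|\rho(0)\|_\infty\ge K_0>0$. Then there is $t_0\le4\Lambda/K_0$ such that $\rho\le\Gamma K$ on $[0,t_0]$, and either $\|\rho(t_0)\|_\infty\le K_0$ or $t_0$ is $\Lambda$-slow.*

*Proof.* Let $\tau_i$ be the first time at which $\|\rho\|_\infty=2^iK$, with $\tau_i=\infty$ if there is none. By (1.4), $\tau_{i+1}\ge\tau_i+1/(2^{i+1}K)$. Fix $i_0$ with $2^{i_0}\ge2\Lambda$.

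Suppose $\tau_J<\infty$ and none of $\tau_{i_0},\dots,\tau_{J-1}$ is slow. The backward half of the slowness condition holds at these times, so $\tau_{i+1}-\tau_i\le\Lambda/(2^iK)$. Consequently
$$(\tau_J-t)\|\rho(t)\|_\infty\le4\Lambda\quad\text{on }[\tau_{i_0},\tau_J].$$
After a zoom at a maximum point of $\rho(\tau_J)$, this interval has length at least $2^{J-i_0-1}$. If $J$ could be arbitrarily large, compactness would contradict Lemma 2.2(c). Fix $J=J(M,\Lambda)$ for which this situation is impossible, and put $\Gamma=2^J$.

If $\tau_J\le4\Lambda/K_0$, we are done. Otherwise $\rho\le\Gamma K$ on $[0,4\Lambda/K_0]$. Let $s_0$ be the midpoint of this interval. We may assume $\|\rho(s_0)\|_\infty>K_0$. If $s_i$ is not slow, choose $s_{i+1}$ within distance $2^{-i}\Lambda/K_0$ at which the norm is more than twice as large. All the time windows involved lie in $[0,4\Lambda/K_0]$. Since $\rho$ is bounded there, the process stops at a slow time. ∎

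### 2.2 Catching a bubble

The constants in the next lemma do not depend on the radius of the leader.

**Lemma 2.5.** *For each $\epsilon>0$ there is $\Lambda=\Lambda(M,\delta,\epsilon)\ge1$ such that the following holds with $\eta=1/\Lambda$. Let $\rho^0\le2$ be a free solution of mass $M$ on $[-\Lambda,\Lambda]$ with $\rho^0(0,0)=1$, and let $r\in(0,1]$. Let $\rho$ equal $\rho^0$ for $t\le0$ and solve (1.2) with $g=\delta j_r$ for $t>0$. Then $\rho$ exists up to a time $t_1\in[0,\Lambda]$ such that*
$$
\sup_{t\le t_1,\ x}\rho(t,B_1(x))\le8\pi-\eta,\qquad\rho(t_1,B_r)\ge8\pi-\epsilon,\qquad\rho(t_1,B_\Lambda\setminus B_1)\ge\eta. \tag{2.5}
$$

*Proof.* Suppose there is a counterexample $(\rho_k^0,r_k)$ for each $\Lambda=k\in\mathbb N$. Along a subsequence, $\rho_k^0$ converges to a free solution $U$ on $\mathbb R$. It has mass $8\pi$ by Lemma 2.2(a).

*Step 1. Unit balls stay subcritical.* Fix $S>0$. Consider points $x_k$ and times $t_k\in[0,S]$ at which $\rho_k$ exists. Pass to a subsequence such that $\rho_k^0(\cdot,x_k+\cdot)$ converges to a free solution $U'$ on $\mathbb R$, of mass $a'\le8\pi$. We may assume that $|x_k|\le R_0$ for some $R_0\ge1$, or that $|x_k|\to\infty$. In the second case put $R_0=1$. Applying (2.3) around $x_k$ with arbitrarily large radii gives
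$$
\limsup_k\rho_k(t_k,B_R(x_k))\le a'\qquad\text{for every }R. \tag{2.6}
$$

Suppose $\liminf\rho_k(t_k,B_1(x_k))\ge8\pi$. Then $a'=8\pi$, and $\rho_k(t_k,B_R(x_k)\setminus B_1(x_k))\to0$ for every $R$.

Choose $0\le h_n\in C_c^\infty(\mathbb R^2\setminus\overline B_{R_0})$ with $h_n\ge|x|-R_0-1$ on $B_n$, and with first and second derivatives bounded uniformly in $n$. For $\beta>0$ put $\phi=e^{\beta h_n(\cdot-x_k)}$. This function satisfies $|\nabla\phi|+|\nabla^2\phi|\le C_\beta\phi$, and its values on any unit ball are comparable. For large $k$, its gradient vanishes at the leader. Hence $|\nabla\phi(x)|\le C_\beta|x|\phi(x)$, and the kernel in (2.1) is bounded by $C_\beta(\phi(x)+\phi(x'))$. It follows that
$$\Big|\frac d{dt}\int\phi\rho_k\Big|\le C_\beta\int\phi\rho_k.$$
Since $\int\phi\rho_k(t_k)\to M$, we obtain $\int e^{\beta h_n}U'(0)\le Me^{C_\beta S}$. Letting $n\to\infty$ contradicts Lemma 2.2(b).

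Thus there is $\eta_S>0$ such that, for large $k$, every unit ball has mass at most $8\pi-\eta_S$ at all times $t\le S$ of existence. Lemma 2.3 with $s_0=-1$ and $\sigma=\min(r_k,\sqrt{t+1})$ shows that $\rho_k$ exists on $[0,S]$.

*Step 2. The mass gathers in $B_{r_k}$.* Given a small $\gamma>0$, choose $R\ge1$ with
$$U(0,B_{R/2})\ge8\pi-\gamma,\qquad\int\phi_RU(0)\ge(16\pi-\gamma^2)R^2.$$
Put $S=\gamma R^2$ and $R'=R/\gamma$. By (2.3), and by (2.6) with $x_k=0$, we have uniformly on $[0,S]$, for large $k$,
$$8\pi-C\gamma\le\rho_k(t,B_R)\le\rho_k(t,B_{R'})\le8\pi+o(1).$$
So $\int\phi_R\rho_k$ increases by at most $\gamma^2R^2+o(1)$ on $[0,S]$. On the other hand, (2.4) gives
$$\frac d{dt}\int\phi_R\rho_k\ge\frac\delta\pi\rho_k(t,B_R\setminus B_{r_k})-C\gamma.$$
Hence $\rho_k(t_1,B_{r_k})\ge8\pi-C\gamma/\delta$ at some time $t_1=t_1(k)\le S$. Fix $\gamma$ with $C\gamma/\delta\le\epsilon$.

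Finally, (2.3) with large radii gives $\liminf\rho_k(t_1,B_k)\ge8\pi$. By Step 1, $\rho_k(t_1,B_k\setminus B_1)\ge\eta_S/2$ for large $k$. So (2.5) holds for large $k$, a contradiction. ∎

### 2.3 Carrying the bubble away

*Proof of Proposition 2.1.* Put $\epsilon=\delta/1000$ and take $\Lambda,\eta$ from Lemma 2.5. Let $\ell\in(0,1/4)$ be small in terms of $M,\epsilon,\eta$, and put $K_*=(\Lambda/\ell)^2$. Zoom at a maximum point of $\rho(t_0)$, so that $\lambda=K^{-1/2}\le\ell/\Lambda$.

We work in the new variables and denote the rescaled radius again by $r$, with $r\le\ell/2$. The functional $P$ becomes $P_\lambda$, with kernel $\psi_\lambda=\psi(\lambda\,\cdot)$. The leader first rests at the origin until the time $t_1$ of Lemma 2.5. Write $\rho_1=\rho(t_1)$.

*Step 1. Choice of the path.* Set
$$L=\lambda^{-1}\ell^{-2},\qquad H=\int_{|x|>1}\psi_\lambda\rho_1\ge\eta/2.$$
There is a unit vector $e$ such that
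$$
\int_{|x|>1,\ |x\cdot e^\perp|\le4\ell}\rho_1\le C\ell,\qquad\int_{|x|>1}\frac{\rho_1\,dx}{(1+\lambda^2(x\cdot e^\perp)^2)^{1/4}}\le8H,\qquad\psi_\lambda*\rho_1(Le)\le C\ell. \tag{2.7}
$$
Indeed, let $\vartheta$ be the angle between $e$ and $x$. We have $1+s^2\sin^2\vartheta\ge(1+s^2)\sin^2\vartheta$ and $|Le-x|\ge L|\sin\vartheta|$. The mean of $|\sin\vartheta|^{-1/2}$ is at most $2$. So the three quantities have means over $e$ at most $C\ell$, $2H$ and $2M\ell$, and Markov's inequality gives (2.7).

Move the leader from $0$ to $Le$ at constant speed during $[t_1,t_2]$, where $t_2=t_1+\ell^3$. Then switch it off and wait until $t_3=t_2+\ell^3\le2\Lambda$.

*Step 2. No blow-up.* Let $\zeta$ be a cutoff depending only on $x\cdot e^\perp/\ell$. It equals $1$ for $|x\cdot e^\perp|\le3\ell$ and $0$ for $|x\cdot e^\perp|\ge4\ell$. By (2.2), (2.5) and (2.7), as long as the solution exists in $[t_1,t_3]$,
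$$
\int\zeta\rho(t)\le8\pi-\eta+C\ell\le8\pi-\eta/2. \tag{2.8}
$$
This bounds $\rho(t,B_\ell(x))$ when $|x\cdot e^\perp|\le2\ell$. For other $x$, the leader avoids $B_{2\ell}(x)$, and (2.3) and (2.5) give the same bound.

We now apply Lemma 2.3 three times.

- The weight $\sigma=\min(r,\sqrt{t+1})$ gives existence and $\rho\le C(\eta)r^{-2}$ on $[0,t_3]$.
- The weight $\sigma=\min(\ell,\sqrt{t-t_2})$ on $[t_2,t_3]$ gives $\rho(t_3)\le C(\eta)\ell^{-3}$.
- The weight $\sigma=\min(1,r+|x|,\sqrt{t+1})$ on $[-1,t_1]$ gives $\rho_1\le C(\eta)$ outside $B_1$.

The first two bounds are the density bounds of the proposition.

*Step 3. The bubble follows the leader.* Let $\Psi(x)=\frac1{2\pi}\log_+\frac1{|x|}$ and
$$\mathcal E=\int(1+\rho)\log(1+\rho)-\frac12\int\rho\,\Psi*\rho-\int\rho\,\Psi*g.$$
Put $c=\Psi*(\rho+g)$, $v=\nabla c-\nabla\log(1+\rho)$ and $b'=b-\nabla c$. Then $|b'|\le C$ and $-\Delta c\le\rho+g$. The flux is
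$$\rho b-\nabla\rho=\rho(v+b')-\nabla\log(1+\rho).$$
Since $\nabla\Psi$ is odd and $\int\rho\nabla\log(1+\rho)=0$, we also have $\int\rho\nabla\Psi*g=\int\rho v$. Thus, on $(t_1,t_2)$,
$$
\begin{aligned}
\mathcal E'&=-\int\rho|v|^2+\int\rho v\cdot(\dot y-b')+\int\nabla\log(1+\rho)\cdot\nabla c-\int|\nabla\log(1+\rho)|^2\\
&\le C(1+|\dot y|^2)+(M+1)\log(1+\|\rho\|_\infty).
\end{aligned}
$$
Below, $C'$ denotes constants depending on $M,\delta,\bar K$ but not on $r$. We may assume $2(M+1)\ell^3\le\epsilon$, so that
$$\mathcal E(t_2^-)\le\mathcal E(t_1)+\epsilon\log(1/r)+C'.$$
With $a=8\pi-\epsilon$, Step 2 and (2.5) give
$$\mathcal E(t_1)\le\Big(16\pi-\frac{a^2}{4\pi}-\frac{\delta a}{2\pi}\Big)\log\frac1r+C'\le\Big(4\epsilon-\frac{\delta a}{2\pi}\Big)\log\frac1r+C'.$$
Let $a_2=\rho(t_2,B_\ell(Le))$. We have $\Psi*g\le\frac\delta{2\pi}\log\frac1r+C$ everywhere, and $\Psi*g\le C'$ outside $B_\ell(y)$. Lemma A.5 therefore yields
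$$\mathcal E(t_2^-)\ge-\frac{\delta a_2}{2\pi}\log\frac1r-C'.$$
Comparing the last three inequalities, we find for all sufficiently small $r$ that
$$
a_2\ge8\pi-40\epsilon/\delta=8\pi-1/25. \tag{2.9}
$$
This smallness condition determines $r_0$.

*Step 4. Decrease of $P_\lambda$.* For $i=1,2$ put $\mu_i=\zeta\rho(t_i)$ and $\nu_i=(1-\zeta)\rho(t_i)$. Let $h=\psi_\lambda*\nu_1$. By (2.2),
$$\Big|\int(\mu_2-\mu_1)\Big|\le C\ell,\qquad\|\psi_\lambda*\nu_2-h\|_\infty\le C\ell.$$
Hence $P_\lambda(\nu_2)\le P_\lambda(\nu_1)+C\ell$. The mass of $\mu_1$ outside $B_1$ is at most $C\ell$, so also $P_\lambda(\mu_2)\le(\int\mu_2)^2\le P_\lambda(\mu_1)+C\ell$. Consequently
$$
P_\lambda(\rho(t_2))-P_\lambda(\rho_1)\le2\int h\,(\mu_2-\mu_1)+C\ell. \tag{2.10}
$$

The first bound in (2.7) gives $h(0)\ge H-C\ell\ge H/2\ge\eta/4$. For $z\in\operatorname{supp}\zeta$ we have $|z-x|\ge|x\cdot e^\perp|-4\ell$. The second bound then gives
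$$h(z)\le\nu_1(B_1)+16H\le34h(0).$$
The third bound and $|\nabla h|\le C\lambda$ give $h\le C\ell$ on $B_\ell(Le)$. Using (2.8), (2.9) and $\mu_1(B_r)\ge7\pi$, we obtain
$$\int h\mu_2\le\pi h(0)+C\ell,\qquad\int h\mu_1\ge7\pi h(0)-C\ell.$$
So the right side of (2.10) is at most $-3\pi\eta+C\ell$.

On $[t_2,t_3]$, $P_\lambda$ changes by at most $C\ell$, by (2.2). Its change on $[0,t_1]$ equals $\int\varphi\,(\rho_1-\rho(0))$, where $\varphi=\psi_\lambda*(\rho_1+\rho(0))$. Subtract from $\varphi$ the function $\nabla\varphi(0)\cdot x$, cut off at unit scale. This changes $\varphi$ by $O(\lambda)$. The new function has zero gradient at the origin and Hessian $O(\lambda)$. By (2.2), the change of $P_\lambda$ is at most $C\lambda\Lambda\le C\ell$.

For small $\ell$, the total change on $[0,t_3]$ is at most $-\eta$. ∎

## 3 Absorption by small traps in higher dimensions

Let $d\ge3$ and $p=d+1$. We consider the relaxed equation
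$$
\partial_t\bar u=\Delta\bar u-\nabla\cdot(\bar u\bar b)-\bar g\bar u,\qquad\bar b=\nabla\Phi*(\bar u+\bar g),\qquad\bar u(0)=\rho_0. \tag{3.1}
$$
Equivalently, $\partial_t\bar u+\bar b\cdot\nabla\bar u-\Delta\bar u=\bar u^2$. A *relaxed pair* on $[0,T]$ is a nonnegative solution $(\bar u,\bar g)\in C([0,T];\mathbb Y)^2$ such that $\|\bar g(t)\|_1\le\delta$ and $\bar g$ is supported in a fixed ball.

**Proposition 3.1.** *For every $k>0$ there is $(\bar u,\bar g)$ which is a relaxed pair on every $[0,T]$ and satisfies $\int_0^\infty\|\bar g\|_1dt\le M/k$. Moreover, $\int\bar u(T_0)^{d/2}\le M(4k)^{d/2-1}$ at some time $T_0\le2^pM/(k\delta)$.*

**Proposition 3.2.** *Let $(\bar u,\bar g)$ be a relaxed pair on $[0,T]$. For small $r>0$ there are controls $g_r$ with $\|g_r(t)\|_1\le\delta$ whose solutions $\rho_r$ of (1.2) exist on $[0,T]$. As $r\to0$,*
$$\int_0^T\|g_r\|_1dt\le\int_0^T\|\bar g\|_1dt+o(1),\qquad\rho_r(T)\to\bar u(T)\ \text{ in }L^s,\quad1<s<\infty.$$

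### 3.1 Global solutions of the relaxed equation

*Proof of Proposition 3.1.* Use the feedback
$$\bar g=\delta\,\frac{(\bar u-k)_+^p}{Y_*+Y},\qquad Y=\int\bar u^p,\qquad Y_*=M(4k)^{p-1}.$$
It is locally Lipschitz on $\mathbb Y$, so (3.1) has a local solution. Clearly $\|\bar g\|_1\le\delta$. On compact time intervals the support of $\bar g$ is bounded, because $\bar u$ is continuous with values in $C_0$.

The mass decreases at the rate $Q=\int\bar g\bar u\ge k\|\bar g\|_1$. Hence $\int Q\,dt\le M$ and $\int\|\bar g\|_1dt\le M/k$. With $Z=\int\bar u^{p+1}$, we have $Y'\le(p-1)Z$. Splitting the integral at $\bar u=2k$ gives
$$
Z\le2kY+2^p\delta^{-1}(Y_*+Y)Q. \tag{3.2}
$$
It follows that
$$Y_*+Y(t)\le(Y_*+Y(0))\exp\big((p-1)(2kt+2^pM/\delta)\big).$$
By Lemma A.3, $\bar u$ is bounded on finite time intervals, so it is global.

While $Y\ge Y_*$, Hölder's inequality gives $Z\ge Y(Y/M)^{1/(p-1)}\ge4kY$. Then (3.2) implies $Q\ge2^{-p}k\delta$. So $Y(T_0)\le Y_*$ at some time $T_0\le2^pM/(k\delta)$. Interpolation with the mass gives the last assertion. ∎

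### 3.2 Realization of the absorption term

*Proof of Proposition 3.2.* Constants may depend on $T$ and the relaxed pair, but not on $r$. We drop the index $r$ and set
$$A=\log^2(1/r),\qquad m=Ar^{d-2},\qquad\theta=T/\lceil A^{d+2}\rceil.$$

*Step 1. The control.* Divide $[0,T]$ into cycles of length $\theta$. At the start $s$ of a cycle, partition space into cubes $S$ of side $m^{1/(2d)}$. In each cube choose $\lfloor m^{-1}\int_S\bar g(s)\rfloor$ points of the lattice $cm^{1/d}\mathbb Z^d$. This is possible for a small fixed $c$, because $\bar g$ is bounded.

Call these points $z_i$, and put
$$g=\sum_ig_i,\qquad g_i=m\,j_r(x-y_i(t)),\qquad y_i(t)=L(t)z_i.$$
Each cycle has three phases.

- For a time $\theta-2\theta^2$, keep $L=1$.
- For a time $\theta^2$, increase $L$ linearly from $1$ to $A$.
- For the remaining time $\theta^2$, set $g=0$.

Since $\|g(t)\|_1\le\|\bar g(s)\|_1$, both budget assertions hold. Rounding loses mass $O(m^{1/2})$. Thus $g-\bar g\to0$ in the bounded-Lipschitz norm, uniformly over the first phases.

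For small $r$ the balls $B_{2r}(y_i)$ are disjoint. Separation of the centers also gives, for all $x$ and $R>0$,
$$
m\,\#\{i:|y_i-x|\le R+2r\}\le C\min\{1,m+(R/L)^d\}. \tag{3.3}
$$
All centers except a nearest one lie at distance at least $cm^{1/d}/2$ from $x$. By (3.3), their total field at $x$ is bounded by $C$. The nearest trap contributes at most $CA/r$.

*Step 2. Splitting the density.* In each cycle, let $u$ solve
$$\partial_tu+b\cdot\nabla u-\Delta u=u^2,\qquad u(s)=\rho(s),$$
where $b$ is the drift of $\rho$. Since $\rho$ is a supersolution, $0\le u\le\rho$. The remainder $w=\rho-u$ satisfies
$$
\partial_tw+\nabla\cdot(bw)-\Delta w=u(g+w),\qquad w(s)=0. \tag{3.4}
$$
At the end of each cycle, $u$ jumps by the final value of $w$.

With the constant $C_d$ of Lemma A.3, put
$$K=\|\rho_0\|_\infty+3+C_dT^{1/p}\big(1+\sup_t\|\bar u(t)\|_p\big)^2.$$
We argue on the maximal interval on which $\rho$ exists and $u\le K$. There, (3.4) gives $\|w\|_1\le C\theta$.

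*Step 3. The traps hold $w$.* In the first two phases, assume provisionally that
$$
\big\||\nabla\Phi|*w\big\|_\infty\le1/r. \tag{3.5}
$$
This holds at the start of the cycle. The speeds $|\dot y_i|$ are bounded by a power of $A$. Hence $|b|\le CA/r$ everywhere, and $|b-\dot y_i-\nabla\Phi*g_i|\le2/r$ on $B_{2r}(y_i)$.

Put $\alpha=A/(2^{d-1}\omega)$, $z=x-y_i$ and $\mathcal L=\partial_t+b\cdot\nabla+\Delta$. Then
$$\mathcal L|z|^\alpha=\alpha|z|^{\alpha-2}\big(\alpha+d-2+z\cdot(b-\dot y_i)\big).$$
For $r\le|z|\le2r$, we have $z\cdot\nabla\Phi*g_i\le-2\alpha$, so this expression is negative. For $|z|\le r$ it is at most $\alpha(\alpha+d)r^{\alpha-2}$.

Let $\varphi_i=(1-(|z|/2r)^\alpha)_+$. Its kink makes a nonnegative contribution to $\Delta\varphi_i$. Also, $2^{-\alpha}$ tends to zero faster than any power of $r$. Therefore
$$\mathcal L\varphi_i\ge-m\mathbf 1_{B_r(y_i)}\ \text{ in distributions},\qquad1-\varphi_i\le m\ \text{ on }B_r(y_i).$$
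For any set $J$ of indices, $E_J=\int(1-\sum_{i\notin J}\varphi_i)w$ thus satisfies
$$E_J'\le KE_J+Cm(1+|J|).$$
Hence $E_J\le C\theta m(1+|J|)$. Combining this with (3.3) gives
$$
w(t,B_R(x))\le C\theta\min\{1,m+(R/L(t))^d\}\qquad\text{for all }x,R. \tag{3.6}
$$
Integration over radii then yields
$$
\int\frac{w(t,x')\,dx'}{(R+|x-x'|)^{d-1}}\le C\theta(mR^{1-d}+1). \tag{3.7}
$$

Apply Lemma A.4 over the preceding time interval of length $\tau=c'(r/A)^2$, with $c'$ small. If less time has elapsed in the cycle, apply it from the start. By (3.6),
$$\|w\|_\infty\le C\theta(m\tau^{-d/2}+1)+C\tau Ar^{-2}\le C/(Ar^2).$$
Together with (3.7) for $R=r$, this gives
$$
\big\||\nabla\Phi|*w\big\|_\infty\le Cr\|w\|_\infty+C\theta(A/r+1)\le C/(Ar). \tag{3.8}
$$
This improves (3.5). By continuity, these estimates hold throughout the first two phases.

*Step 4. The released mass disperses.* Count time from the start of the third phase, and let $w_0$ be the value of $w$ at that moment. Let $\kappa$ be as in Lemma A.4. As long as $|b|\le\kappa t^{-1/2}$, that lemma gives $w(t)\le CG_{2t}*w_0$, where $G$ is the heat kernel.

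Now $|\nabla\Phi|*G_{2t}\le C(\sqrt t+|x|)^{1-d}$. Use (3.8) for $\sqrt t\le r$ and (3.7) for $\sqrt t\ge r$. We obtain
$$\sqrt t\,\|b(t)\|_\infty\le C(A^{-1}+\theta A+\theta)=o(1),\qquad0<t\le\theta^2.$$
So the assumed bound on $b$ persists through the phase. At its end, (3.6) with $L=A$ and $R=\theta$ gives
$$
\|w\|_\infty\le C\theta(m\theta^{-d}+A^{-d})\le C\theta A^{-d},\qquad\|w\|_2\le C\theta A^{-d/2}. \tag{3.9}
$$
There are $T/\theta$ cycles, so the jumps of $u$ sum to $o(1)$ in both norms.

*Step 5. Convergence.* The difference $e=u-\bar u$ satisfies, between jumps,
$$\partial_te+b\cdot\nabla e-\Delta e=(u+\bar u)e-\nabla\Phi*(e+w+g-\bar g)\cdot\nabla\bar u.$$
Since $\bar b$ is bounded, Duhamel's formula gives $\|\nabla\bar u(t)\|_{L^1\cap L^\infty}\le Ct^{-1/2}$. Define
$$\|h\|_*=\sup\Big\{\int|\nabla\Phi*h|\,|\varphi|:\ \|\varphi\|_1+\|\varphi\|_\infty\le1\Big\}\le C\|h\|_1.$$
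Test the equation with $e$. We have $\nabla\cdot b\le0$ and $|e|\le C$. The Hardy–Littlewood–Sobolev inequality gives $\|\nabla\Phi*e\|_{2d/(d-2)}\le C\|e\|_2$. Therefore
$$\frac d{dt}\|e\|_2^2\le Ct^{-1/2}\big(\|e\|_2^2+\theta+\|g-\bar g\|_*\big).$$

The kernel $\nabla\Phi$ is the sum of a bounded Lipschitz kernel and a kernel of arbitrarily small $L^1$ norm. Hence $\|g-\bar g\|_*\to0$ uniformly over the first phases. It is bounded over the other phases, whose total length is $2T\theta$. Gronwall's lemma and (3.9) give $\sup_t\|e\|_2\to0$. By interpolation, the same holds in $L^s$ for $1<s<\infty$.

For small $r$, Lemma A.3 and (3.9) now imply $u\le K-2$. Each jump is less than $1$, and $w$ is bounded by Steps 3 and 4. The maximal interval is therefore all of $[0,T]$. Including the last jump, we get $\rho(T)\to\bar u(T)$. ∎

## 4 Propagation of chaos for a fixed leader

**Proposition 4.1.** *Let $g=\delta j_r(\cdot-y)$ with $y$ smooth, and suppose that the solution of (1.2) exists on $[0,T]$. Then the convergence in Theorem 1.1(iii) holds for some $\beta_*>0$.*

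*Proof.* Let $\rho^\varepsilon$ solve (1.2) with kernel $F_\varepsilon$. By (1.3), $(F_\varepsilon-\nabla\Phi)*(\rho+g)\to0$ uniformly. The Gronwall argument of Lemma A.1 gives $\rho^\varepsilon\to\rho$ in $C([0,T];\mathbb Y)$.

Let $\bar X_i$ have drift $F_\varepsilon*(\rho^\varepsilon+g)$, and the same initial value and noise as $X_i$. These processes are independent, with density $\rho^\varepsilon/M$. For $H_\varepsilon=(|x|+\varepsilon)^{-d}$ and small $\varepsilon$,
$$|F_\varepsilon(x+z)-F_\varepsilon(x)|\le C|z|H_\varepsilon(x)\quad(|z|\le2\varepsilon),\qquad H_\varepsilon*(\rho^\varepsilon+g)\le C|\log\varepsilon|.$$
Let $D(t)$ be the maximum, over $i$ and $H\in\{F_\varepsilon,H_\varepsilon\}$, of
$$\Big|\frac MN\sum_kH(\bar X_i-\bar X_k)+\frac MN\sum_aH(\bar X_i-y-Z_a)-H*(\rho^\varepsilon+g)(\bar X_i)\Big|.$$
Hoeffding's inequality, conditional on $\bar X_i$, and a union bound give $\mathbb ED(t)\le C\varepsilon^{-d}\sqrt{\log N/N}$. For $\beta<1/(4d)$, the event $\int_0^TD\,dt\le N^{-1/4}$ thus has probability tending to $1$.

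Put $\xi=\max_i|X_i-\bar X_i|$. As long as $\xi\le\varepsilon$,
$$\xi'\le C(|\log\varepsilon|+D)\xi+D.$$
On the above event, $\xi\le CN^{-1/4}\varepsilon^{-C}\le\varepsilon^{d+2}$ if $\beta$ is small and $N$ is large. This bound therefore holds on all of $[0,T]$.

Let $\bar\mu_N$ be the empirical measure of the $\bar X_i$. The conclusion follows from
$$\|j_\varepsilon*(\mu_N-\bar\mu_N)\|_2\le\xi\|\nabla j_\varepsilon\|_2,\qquad\mathbb E\|Mj_\varepsilon*\bar\mu_N-j_\varepsilon*\rho^\varepsilon\|_2^2\le\frac C{N\varepsilon^d}.\qquad∎$$

## 5 The proof of Theorem 1.1

*Part (i), $d=2$.* By (2.2), free solutions satisfy $|\frac d{dt}P|\le C_P$, with $C_P=C_P(M)$. Take the constants of Proposition 2.1 and Lemma 2.4, and fix
$$K_0\ge\max\{K_*,8C_P\Lambda^2\},\qquad n_0=\lceil2\Lambda M^2\rceil,\qquad\bar K=(\Gamma C_*)^{n_0+1}\max\{2K_0,\|\rho_0\|_\infty\}.$$
Let $r\le r_0(\bar K)$. Starting at time $0$, repeat the following rule.

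- (A) If $\|\rho\|_\infty\le K_0$, evolve freely for a time $1/(2K_0)$. By (1.4), the norm stays at most $2K_0$.
- (B) Otherwise, evolve freely until the time given by Lemma 2.4. If the norm then exceeds $K_0$, that time is slow, and we perform the extraction of Proposition 2.1.

A step with an extraction multiplies the norm by at most $\Gamma C_*$. It lowers $P$ by at least
$$1/\Lambda-4C_P\Lambda/K_0\ge1/(2\Lambda).$$
In an uninterrupted run of such steps, the first $n_0+1$ extractions would start at levels at most $\bar K$, so the proposition applies to them. Together they would make $P$ negative. Thus every run contains at most $n_0$ extractions.

A step (B) without extraction is followed by (A). Hence (A) occurs infinitely often, and the construction covers $[0,\infty)$. At all times, $\rho\le\max\{\bar K,C_*r^{-2}\}$.

*Part (i), $d\ge3$.* We recall the small-data argument of [4]. Sobolev's inequality gives $\int\rho^{s+1}\le C_d\|\rho\|_{d/2}\int|\nabla\rho^{s/2}|^2$. So there is $\Theta_d>0$ such that a free solution starting with $\int\rho^{d/2}\le\Theta_d$ satisfies
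$$\frac d{dt}\int\rho^s\le-\int|\nabla\rho^{s/2}|^2,\qquad s\in\{d/2,p\}.$$
It is global by Lemma A.3. The Gagliardo–Nirenberg inequality and conservation of mass give $\|\rho(t)\|_p\to0$. Lemma A.3, applied on unit time intervals, then gives $\|\rho(t)\|_\infty\to0$.

Apply Proposition 3.1 with $M(4k)^{d/2-1}=\Theta_d/2$. Then $T_0\le C_dM^{d/(d-2)}/\delta$. If $T_0=0$, no control is needed. Otherwise Proposition 3.2 supplies a control of mass at most $\delta$ for which $\int\rho(T_0)^{d/2}<\Theta_d$. By Lemma A.2, a leader of any sufficiently small radius achieves the same. Switch it off at $T_0$.

*Part (ii).* We first show that the total cost on $[0,1]$ can be made arbitrarily small.

For $d=2$, use the construction above. At most $\Lambda(M^2+C_P)+1$ extractions meet $[0,1]$, and each lasts at most $2\Lambda/K_0$. Their total duration tends to zero as $K_0\to\infty$.

For $d\ge3$, Propositions 3.1 and 3.2 give total cost at most $M/k+o(1)$, with $k$ arbitrary.

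In both cases $\rho(1)\in\mathbb Y$. Repeat the construction on each interval $[n,n+1]$ with cost at most $2^{-n-1}\delta$.

*Part (iii).* Apply Lemma A.2 to the control from (i) on $[0,T]$, and then use Proposition 4.1. ∎

## Appendix

Here $G_t$ denotes the kernel of $e^{t\Delta}$.

**Lemma A.1.** *Suppose that the solution $\rho$ for the control $g$ exists on $[0,T]$. Let $g_n$ be controls bounded in $L^\infty(0,T;L^1\cap L^\infty)$ and converging to $g$ in distributions. Then $\rho_n$ exists on $[0,T]$ for large $n$, and $\rho_n\to\rho$ in $C([0,T];\mathbb Y)$.*

*Proof.* The functions $B_n(t)=\int_0^t\nabla\Phi*(g_n-g)\,ds$ are uniformly bounded and equicontinuous, and they tend to zero pointwise. Hence $hB_n(t)\to0$ in $\mathbb Y$, uniformly in $t$, for each $h\in\mathbb Y$. It follows that
$$R_n(t)=\int_0^t\nabla G_{t-s}*\big(\rho\,\nabla\Phi*(g_n-g)\big)\,ds\to0\quad\text{in }C([0,T];\mathbb Y).$$
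Indeed, the part $s>t-\gamma$ is $O(\sqrt\gamma)$. On the rest, approximate $\nabla G_{t-s}\in L^1$ and $\rho(s)\in\mathbb Y$ by step functions of $s$.

As long as $e_n=\|\rho_n-\rho\|_{\mathbb Y}\le1$, Duhamel's formula and (1.3) give
$$e_n(t)\le\|R_n(t)\|_{\mathbb Y}+C\int_0^t(t-s)^{-1/2}e_n(s)\,ds.$$
The singular Gronwall lemma concludes the proof. ∎

**Lemma A.2.** *Suppose that $\|g(t)\|_1\le\delta$ and that the solution $\rho$ exists on $[0,T]$. Given $\epsilon>0$, for every sufficiently small $r$ there is a smooth path $y$ such that the solution for $\delta j_r(\cdot-y)$ is within $\epsilon$ of $\rho$ in $C([0,T];\mathbb Y)$.*

*Proof.* We apply Lemma A.1 three times. First add $(\delta-\|g(t)\|_1)j(\cdot-z)$ with $|z|$ large. This reduces the claim to the case $\|g(t)\|_1=\delta$. Next replace $g$ by $j_r*g$, for any small $r$.

For fixed $r$, approximate $j_r*g$ by functions that are piecewise constant in time and are finite convex combinations of translates $\delta j_r(\cdot-z_i)$. Let $y$ cycle rapidly through the points $z_i$, spending the corresponding fraction of time at each. Smooth the jumps on a set of times of vanishing measure. The resulting controls are bounded in $L^1\cap L^\infty$ and converge to $j_r*g$ in distributions. ∎

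**Lemma A.3.** *Let $b$ and $\nabla\cdot b$ be bounded, with $\nabla\cdot b\le0$. The propagator of $\partial_t+b\cdot\nabla-\Delta$ over a time $t$ is a contraction on $L^\infty$. For $s\ge1$ it maps $L^s$ to $L^\infty$ with norm at most $C(d,s)t^{-d/(2s)}$. In particular, if $\partial_tu+b\cdot\nabla u-\Delta u=u^2$ and $p=d+1$, then*
$$\|u(t)\|_\infty\le\|u(0)\|_\infty+C_dt^{1/p}\sup_{[0,t]}\|u\|_p^2.$$
*If $u$ has jumps, their $L^\infty$ norms are added on the right.*

*Proof.* This is Nash's argument [23]. A nonnegative solution $v$ of the linear equation satisfies
$$\frac d{dt}\int v^s\le-\frac{4(s-1)}s\int|\nabla v^{s/2}|^2.$$
Nash's inequality for $v^s$ gives $\|v(t)\|_{2s}\le(C/t)^{d/(4s)}\|v(0)\|_s$. Iterate with exponents $2^is$ and time steps $2^{-i-1}t$. The bound on $u$ is Duhamel's formula with $s=p/2$. ∎

**Lemma A.4.** *There is $\kappa=\kappa(d)>0$ with the following property. Let $w\ge0$ be a bounded solution of $\partial_tw+\nabla\cdot(bw)-\Delta w=aw+F$ on $[0,\tau]$, with $|b|\le\kappa t^{-1/2}$ and $\tau|a|\le\kappa$. Then*
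$$w(t)\le C_d\big(G_{2t}*w(0)+t\|F\|_\infty\big).$$

*Proof.* For $\epsilon>0$, put $W(t)=G_{2t}*w(0)+t\|F\|_\infty+\epsilon$. We have $G_{2(t-s)}*W(s)\le W(t)$ and $G_t+\sqrt t\,|\nabla G_t|\le CG_{2t}$. By Duhamel's formula, the finite number $\Xi=\sup w/W$ satisfies $\Xi\le C+C\kappa\Xi$. Take $\kappa$ small and let $\epsilon\to0$. ∎

**Lemma A.5.** *Let $d=2$ and $0<\ell\le1/2$. Let $0\le\rho\in\mathbb Y$ have mass $M$, and suppose that $\rho(B_\ell(x))\le8\pi$ for every $x$. Then, with $\Psi=\frac1{2\pi}\log_+\frac1{|x|}$,*
$$\frac12\int\rho\,\Psi*\rho\le\int(1+\rho)\log(1+\rho)+C(M,\ell).$$

*Proof.* For a bounded compactly supported $h\ge0$ of mass $a>0$, the logarithmic Hardy–Littlewood–Sobolev inequality [24] states that
$$\frac2a\iint h(x)h(x')\log\frac1{|x-x'|}\le\int h\log h+a(1+\log\pi-\log a).$$
Apply it to $h=\rho\mathbf 1_S$, where $S$ is a square of side $\ell$. Since $a\le8\pi$,
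$$\frac12\iint_{S\times S}\Psi(x-x')\rho(x)\rho(x')\le\int_S(1+\rho)\log(1+\rho)+Ca.$$
Sum over a grid and average over its translations. Two points lie in different squares with probability at most $2|x-x'|/\ell$. Since $|x|\Psi(x)$ is bounded, the omitted interactions contribute at most $CM^2/\ell$. ∎
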